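\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\no}[1]{\overline{#1}}
\newcommand{\A}{\mathcal A}
\newcommand{\Rev}{\operatorname{Rev}}
\newcommand{\val}[1]{\langle #1\rangle}

\title{From biconditional events to arbitrarily iterated conditionals:\\
a maximal first-degree logic for the conditional probability hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hypothesis $P(\textit{if }A\textit{ then }B)=P(B|A)$ can hold for arbitrarily iterated conditionals in van Fraassen's weak logic CE. In Stalnaker's logic it forces triviality. We locate an exact boundary between these two results. We assume the principles of CE, and we study first-degree laws: schemes without nested conditionals, whose variables range over all events, conditionals included. A set of laws is tenable if it holds, together with the hypothesis, in a nontrivial model. We prove that a weak elimination law for the biconditional event is tenable, and that further first-degree laws can be added to it if and only if they follow from one explicit axiom, single reversal. The consequences of this axiom thus form a maximal tenable first-degree logic. Every coherent assessment on finitely many conditional events extends to a model of it. The model recovers the conjunction of Gilio and Sanfilippo and, for antecedents of positive probability, their iterated conditional. For first-degree laws in two variables we obtain a classification with no added premise: the tenable ones are exactly the consequences of weak biconditional elimination. The bound of two variables is sharp.
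\end{abstract}

\section{Introduction}
Much work in logic, philosophy and the psychology of reasoning rests on the hypothesis that $P(\textit{if }A\textit{ then }B)=P(B|A)$, known as \emph{the Equation}, or Stalnaker's thesis. It is easily satisfied while conditionals stand alone. The difficulties begin when they are conjoined, or embedded in one another. Compare:
\begin{gather}
\textit{The cup is fragile}\text{ if }\textit{the vase is}\text{, and }\textit{the vase is fragile}\text{ if }\textit{the cup is}.\label{S:1}\\
\text{If }\textit{either of them is fragile}\text{, then }\textit{both are}.\label{S:2}
\end{gather}
Sanfilippo, Pfeifer, Over and Gilio \cite{SPOG}, using the theory of conditional random quantities of \cite{GS14}, proved that sentences of these two forms are represented by the same object, the \emph{biconditional event}. With $A\to B$ for \textit{if $A$ then $B$}, their result reads
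\begin{equation}\label{EQ:BIC}
(A\to B)\wedge(B\to A)\;=\;(A\vee B)\to AB .
\end{equation}
They also showed that centering, the inference of $A\to B$ from $A$ and $B$, keeps its probability bounds when $A$ and $B$ are replaced by conditionals. Now, if \textit{fragile} means \textit{breaks if dropped}, the events in (\ref{S:1}) and (\ref{S:2}) are themselves conditionals. How much of (\ref{EQ:BIC}), and of the other laws of conjoined conditionals, can be kept when such replacements are allowed at every depth?

Two classical results frame the question. Van Fraassen \cite{vF} showed that the Equation can hold at every depth in the logic CE, which requires essentially centering and Boolean behavior of the consequent. Stalnaker \cite{St} showed that it is trivializing in his logic C2, whose characteristic further law is
\begin{equation}\tag{CSO}
(A\to B)\wedge(B\to A)\wedge(A\to C)\;\subseteq\;B\to C .
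\end{equation}
Unlike the result of Lewis \cite{Lewis}, this one concerns a single probability function. H\'ajek and Hall \cite{HH} strengthened the negative results, and Bacon \cite{Bacon} strengthened the positive ones, still without (CSO). Dorr and Mandelkern \cite{DM} axiomatized van Fraassen's sequence models, which satisfy C2 but only a restricted Equation. In the coherence-based approach, compounds have been organized into Boolean algebras \cite{FGH,FGGS}, and conjunctions of conditionals have been admitted as antecedents \cite{GS21}. To our knowledge, no maximal set of first-degree laws compatible with the unrestricted Equation has been determined.

We determine such a set, starting from the following fragment of (\ref{EQ:BIC}):
\begin{equation}\tag{WE$_0$}
(A\vee B)\to AB\;\subseteq\;(A\to B)\vee(B\to A).
\end{equation}
It says that (\ref{S:2}) implies at least one half of (\ref{S:1}). With a side consequent it becomes
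\begin{equation}\tag{WE}
(A\vee B)\to ABC\;\subseteq\;(A\to BC)\vee(B\to AC).
\end{equation}
We call both forms \emph{weak biconditional elimination}. Our results assume the principles of CE and concern first-degree laws. They are as follows.
\begin{itemize}
\item A law (SR), which implies (WE), is tenable. Every coherent assessment on a finite algebra extends to a model of it (Theorem~\ref{THM:MODEL}).
\item A set of laws, in any number of variables, is tenable together with (WE) if and only if its members follow from (SR) (Theorem~\ref{THM:MAX}). Stalnaker's theorem is one instance.
\item A law in two variables is tenable if and only if it follows from (WE$_0$) (Theorem~\ref{THM:TWO}).
\end{itemize}

The paper is organized in this way. Section~\ref{SEC:PREL} recalls conjoined and iterated conditionals and defines models, laws and patterns. In Section~\ref{SEC:MODEL} we introduce (SR) and construct its model. In Section~\ref{SEC:MAX} we prove maximality. Section~\ref{SEC:TWO} classifies the laws in two variables, and Section~\ref{SEC:THREE} shows that this classification does not extend to three. Section~\ref{SEC:CONC} concludes. A combinatorial proof is deferred to Appendix~\ref{APP}.

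\section{Some preliminaries}\label{SEC:PREL}
\subsection{Conjoined and iterated conditionals}
We write $AB$, $A\vee B$ and $\no A$ for conjunction, disjunction and negation, and $\Omega$ and $\emptyset$ for the sure and the impossible event. Events are identified with their indicators. Let $P(A|H)=x$ and $P(B|K)=y$. In \cite{GS14,SPOG} the conditional event $A|H$ is the random quantity $AH+x\no H$, and
\begin{align}
(A|H)\wedge(B|K)&=AHBK+x\,\no HBK+y\,AH\no K+z\,\no H\,\no K,\label{EQ:CONJ}\\
(B|K)|(A|H)&=(A|H)\wedge(B|K)+\mu\,(\no A|H).\label{EQ:ITER}
\end{align}
Here $z$ is the prevision, given $H\vee K$, of the sum of the first three terms of (\ref{EQ:CONJ}), and $\mu=z/x$ when $x>0$. For antecedents of positive probability, (\ref{EQ:CONJ}) agrees with \cite{McGee,Kauf}. By \cite[Theorem~7]{SPOG}, $(A|B)\wedge(B|A)=AB|(A\vee B)$. If $P(A|B)=s$ and $P(B|A)=t$ are positive, the prevision of this conjunction is therefore the Hamacher product $st/(s+t-st)$.

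\subsection{Models of the Equation and tenable laws}
\begin{definition}\label{DEF:MODEL}
A \emph{model} consists of an algebra of events $\A$, a finitely additive probability $P$ on $\A$, and an event $A\to B\in\A$ for all $A,B\in\A$ with $P(A)>0$, such that
\begin{itemize}
\item[(M1)] $A\to A=\Omega$, \quad $A\to\no B=\no{A\to B}$, \quad $A\to BC=(A\to B)(A\to C)$;
\item[(M2)] $A\wedge(A\to B)=AB$;
\item[(M3)] $P(A\to B)=P(B|A)$.
\end{itemize}
The identities in (M1) and (M2) need only hold up to null events. The model is \emph{nontrivial} if it has three pairwise incompatible events of positive probability.
\end{definition}
Conditions (M1) and (M2) are the principles of CE for antecedents of positive probability, and (M2) is the centering identity of \cite[Remark~3]{SPOG}. From (M2) and (M3) we obtain
\begin{equation}\label{EQ:OFF}
P\bigl(\no A\wedge(A\to B)\bigr)=P(\no A)\,P(B|A).
\end{equation}

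\begin{definition}
A (first-degree) \emph{law} is a Boolean combination of variables and of expressions $\alpha\to\beta$, where $\alpha$ and $\beta$ are Boolean combinations of variables. It \emph{holds} in a model if it has probability $1$ whenever its variables are replaced by events of $\A$ which give all its antecedents positive probability. A set of laws is \emph{tenable} if all its members hold in one nontrivial model.
\end{definition}
An inclusion $\varphi\subseteq\psi$ stands for the law $\no\varphi\vee\psi$, and an equality for two inclusions. The events which replace the variables may be conditionals of any depth.

By Stone's theorem we regard events as sets of points $w$. Each of our arguments about a general model involves finitely many events, so that finite additivity suffices for discarding null events and for taking expectations. A \emph{partition} is always finite, with \emph{cells} of positive probability. A set of cells is identified with its disjunction.

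\begin{lemma}\label{LEM:REFINE}
(i) Given finitely many events, every partition has a refinement on each cell of which their indicators are almost surely constant.
(ii) In a nontrivial model, for every $\varepsilon>0$, every partition has a refinement whose cells have probability at most $\varepsilon$.
\end{lemma}
\begin{proof}
(i) Intersect each cell with the constituents generated by the events, and attach every null piece to a non-null piece of the same cell.

(ii) Fix a partition into three cells, each of probability at least $\theta>0$. Let $E$ be a non-null event contained in one cell, and let $G$ be another cell. Then $\theta\le P(G|\no E)\le1-\theta$. By (\ref{EQ:OFF}), the event $\no E\to G$ divides $E$ into two non-null parts of probability at most $(1-\theta)P(E)$. Repeating this gives arbitrarily fine partitions. Now apply (i) to their cells.
\end{proof}
Results like (ii) go back to \cite{HH}.

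\subsection{Partitions and patterns}
\begin{definition}
A \emph{pattern} on a finite set $V$ is a map $c$ which chooses an element $c(S)\in S$ from each nonempty $S\subseteq V$, with $c(S)=c(V)$ whenever $c(V)\in S$. The element $c(V)$ is its \emph{center}.
\end{definition}
Let subsets of $V$ be assigned to the variables of a law, with all antecedents nonempty. A variable is true if it contains the center, and $\alpha\to\beta$ is true if $c(\alpha)\in\beta$. The pattern \emph{satisfies} the law if the law is true under every such assignment. One law \emph{follows from} another if it is satisfied by all the patterns which satisfy the other.

If $V$ is divided into blocks, choosing from each set of blocks the one which contains the choice from their union gives a \emph{quotient} pattern. It satisfies every law satisfied by $c$. An assignment to $k$ variables factors through a quotient with at most $2^k$ elements. Hence it is decidable whether one law follows from another.

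Let $\Pi$ be a partition in a model. By (M1), for almost every $w$ and each nonempty $S\subseteq\Pi$, there is exactly one cell $x\in S$ such that $S\to x$ is true at $w$. We denote it by $c_w(S)$. By (M2), $c_w$ is a pattern whose center is the cell of $w$. The pattern of $w$ on a coarser partition is a quotient of $c_w$. A pattern \emph{occurs} in the model if, for some $\Pi$, it is isomorphic to $c_w$ with positive probability.

\begin{remark}\label{REM:OCCUR}
A pattern which occurs in a model satisfies every law which holds there. Indeed, a falsifying assignment would give an instance of the law, made of unions of cells, with probability less than $1$.
\end{remark}

We also need random orders. For a strictly positive probability $p$ on a finite set, let
\[
L_p(v_1,\ldots,v_m)=\prod_{i=1}^m\frac{p(v_i)}{p(v_i)+\cdots+p(v_m)}
\]
be the Luce--Plackett distribution on its linear orders, used for conditionals in \cite{FGH}. It is the distribution of the order of first appearance in an infinite sequence of independent draws from $p$. This description gives three facts.
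\begin{itemize}
\item[(L1)] The first element of a nonempty set $A$ has distribution $p(\cdot|A)$.
\item[(L2)] For a surjection $\pi$, let $\pi\sigma$ list the images of the terms of $\sigma$ by first appearance. If $\sigma$ has distribution $L_p$, then $\pi\sigma$ has distribution $L_{\pi p}$.
\item[(L3)] Moving an independent draw from $p$ to the front of the order preserves $L_p$.
\end{itemize}
These are identities between rational functions. They therefore remain valid when $p$ takes values in an ordered field.

\section{Weak biconditional elimination and single reversal}\label{SEC:MODEL}
\subsection{The single reversal law}
Consider the conjunction
\[
\Rev(A,D,C)=\bigl((A\vee D)\to AC\bigr)\wedge\bigl(A\to\no C\bigr).
\]
It says that admitting the alternative $D$ reverses the verdict on $C$, although $A$ is still true under the wider supposition. The law (CSO) forbids all such reversals. The following law forbids only that a part of $B$ reverse $A$ while a part of $A$ reverses $B$:
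\begin{equation}\tag{SR}
\Rev(A,BD,C)\wedge\Rev(B,AD,C')=\emptyset .
\end{equation}
It is a conditional form of the Single Reversal axiom of K\i br\i s, Masatlioglu and Suleymanov \cite{KMS}, from the theory of reference-dependent choice.

\begin{definition}
A pattern is \emph{anchored} if its elements can be numbered $0,1,\ldots,n$, with center $0$, so that the following holds. For each $k\ge1$ there is a linear order $<_k$ on $\{1,\ldots,k\}$ such that $c(S)$ is the $<_k$-first element of $S$ whenever $0\notin S$ and $\max S=k$.
\end{definition}

\begin{lemma}\label{LEM:KMS}
A pattern satisfies (SR) if and only if it is anchored. Moreover, (WE) follows from (SR).
\end{lemma}
The equivalence is in substance the representation theorem of \cite{KMS}. A proof in our notation is given in Appendix~\ref{APP}.

\subsection{Extension of coherent assessments to all iterations}
Let $\A_0$ be a finite algebra of \emph{basic} events, with set of constituents $\Omega_0$. Given a conditional probability $P$ on a larger algebra and an event $X$ of that algebra, let $\val X$ be the random quantity with value $P(X|C)$ on each constituent $C\in\Omega_0$. Thus $\val X$ is what a bet on $X$ is worth once the basic facts are known.

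\begin{theorem}\label{THM:MODEL}
There are a countable algebra $\A\supseteq\A_0$ and an operation $A\to B$ on it, defined for all $A\ne\emptyset$, for which (M1), (M2) and all the laws following from (SR) hold identically. Every coherent assessment on conditional events of $\A_0$ extends to a coherent conditional probability $P$ on $\A$ with these properties.
\begin{itemize}
\item[(i)] For all $X,Y\in\A$ with $X\ne\emptyset$,
\[
P(X\to Y)=P(Y|X),\qquad \val{X\to Y}=\val{XY}+P(Y|X)\,\val{\no X}.
\]
\item[(ii)] For basic events with $H,K\neq\emptyset$, we have $\val{H\to A}=A|H$ and
$\val{(H\to A)(K\to B)}=(A|H)\wedge(B|K)$. If $P(A|H)>0$, then also
$\val{(H\to A)\to(K\to B)}=(B|K)|(A|H)$.
\item[(iii)] The identity (\ref{EQ:BIC}) holds for all nonempty basic events $A$ and $B$.
\end{itemize}
In particular, the set of laws which follow from (SR) is tenable.
\end{theorem}
\begin{proof}
\emph{The algebra.} Recursively, let $\Omega_{k+1}$ be the finite set of tuples $(b;\sigma_0,\ldots,\sigma_k)$, where $b\in\Omega_0$ and each $\sigma_i$ is a linear order of $\Omega_k$. Define surjections $\pi_{k+1}:\Omega_{k+1}\to\Omega_k$ by
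\[
\pi_1(b;\sigma_0)=b,\qquad
\pi_{k+1}(b;\sigma_0,\ldots,\sigma_k)=(b;\pi_k\sigma_0,\ldots,\pi_k\sigma_{k-1}).
\]
Let $\Omega$ be the inverse limit. Identify the subsets of $\Omega_k$ with their preimages in $\Omega$, which form a finite algebra $\A_k$, and put $\A=\bigcup_k\A_k$.

\emph{The conditional.} Given $A\neq\emptyset$, $B$ and $i\geq0$, take $k\ge i$ with $A,B\in\A_k$. Let $[A,B]_i\in\A_{k+1}$ be the event that the $\sigma_i$-first element of $A\subseteq\Omega_k$ belongs to $B$. By the definition of the projections, it does not depend on $k$.

For $w\notin A$, let $\rho_w(A)$ be the least $i$ such that the atom of $\A_i$ containing $w$ is disjoint from $A$. For $w\in A$, put $\rho_w(A)=\infty$. The event $N_i(A)=\{w:\rho_w(A)=i\}$ belongs to $\A_i$. If $A\in\A_k$, then $\no A$ is the disjoint union of $N_0(A),\ldots,N_k(A)$. Define
\begin{equation}\label{EQ:DEF}
A\to B\;=\;AB\;\vee\;\bigvee_{i} N_i(A)\wedge[A,B]_i .
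\end{equation}
Conditions (M1) and (M2) are immediate.

The atoms containing $w$ decrease as $i$ grows. Hence $\rho_w$ is monotone and $\rho_w(A\vee B)=\max\{\rho_w(A),\rho_w(B)\}$. If $\rho_w(A)=\rho_w(A\vee D)$, then $\Rev(A,D,C)$ is false at $w$, because either $w\in A$ or both antecedents are evaluated by the same order. Thus, if $\Rev(A,BD,C)$ is true at $w$, then
\[
\rho_w(A)<\rho_w(A\vee BD)\le\max\{\rho_w(A),\rho_w(B)\},
\]
so that $\rho_w(A)<\rho_w(B)$. Likewise, $\Rev(B,AD,C')$ implies the opposite inequality. This proves (SR) at every point. Given any events, the pattern of any point on their nonempty constituents therefore satisfies (SR). So every law which follows from (SR) holds identically.

\emph{The probability.} A coherent assessment extends to a full conditional probability $P_0$ on $\A_0$, and every full conditional probability on an algebra is coherent \cite{CS}. We represent $P_0$ in the ordered field $\mathbb R(\epsilon)$, with $\epsilon$ a positive infinitesimal, as in \cite{Krauss}. Put $H_0=\Omega_0$ and, as long as $H_j\neq\emptyset$, put $H_{j+1}=\{b\in H_j:P_0(b|H_j)=0\}$. Give each $b\in H_j\setminus H_{j+1}$ the weight $\epsilon^jP_0(b|H_j)$, and normalize to obtain a strictly positive probability $p_0$. The standard part of $p_0(B|A)$ is $P_0(B|A)$. This follows from the product rule, applied to the last $H_j$ containing $A$.

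Define $p_{k+1}$ on $\Omega_{k+1}$ by making the coordinates independent, with distribution $p_0$ for $b$ and $L_{p_k}$ for each $\sigma_i$. By (L2) and induction, $\pi_{k+1}p_{k+1}=p_k$. We obtain a strictly positive probability $p$ on $\A$. Let $P(Y|X)$ be the standard part of $p(Y|X)$. This is a full conditional probability which extends $P_0$.

\emph{Proof of (i).} The projection of $\Omega_{k+1}$ onto $\Omega_i$ depends only on $b,\sigma_0,\ldots,\sigma_{i-1}$. Hence $[X,Y]_i$ is independent of $\A_i$. By (L1) it has probability $p(Y|X)$. For each basic event $C$, formula (\ref{EQ:DEF}) now gives
\[
p\bigl(C\wedge(X\to Y)\bigr)=p(CXY)+p(C\no X)\,p(Y|X).
\]
Take $C=\Omega$, or take a constituent $C$ and divide by $p(C)$. Passing to standard parts gives the two formulas.

\emph{Proof of (ii) and (iii).} For basic events, $H\to A=HA\vee\no H[H,A]_0$. This says that the first element of $H$ lies in $A$, in the order of $\Omega_0$ obtained by moving $b$ to the front of $\sigma_0$. All basic antecedents use this one order, and (iii) follows.

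The equality $\val{H\to A}=A|H$ is a case of (i). Let $J=(H\to A)(K\to B)$. On the constituents contained in $H\vee K$, the quantity $\val J$ has the values $1,0,x,y$ prescribed by (\ref{EQ:CONJ}). On a constituent $C\subseteq\no H\,\no K$ we have $p(J|C)=p([H,A]_0[K,B]_0)=p(J)$, by (L3). Consequently $p(J|H\vee K)=p(J)$ as well, and the standard part of this number is $z$. Thus $\val J$ is (\ref{EQ:CONJ}) and $P(J)=z$. If $x>0$, then $P(K\to B\,|\,H\to A)=z/x$, and (i) gives (\ref{EQ:ITER}).

Finally, three equiprobable constituents give a nontrivial model.
\end{proof}

\begin{remark}
Evaluating conditionals by independent draws is van Fraassen's idea \cite{vF}. Letting the rank of the antecedent decide which draws are used is an idea of Bacon \cite{Bacon}. In (\ref{EQ:DEF}) the rank is local: it is the stage at which the antecedent is seen to be false at the given point. The rank of a disjunction is then exactly the maximum of the ranks, and this is what yields (SR).
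\end{remark}

\begin{remark}
When $P(A|H)=0$ and $AH\ne\emptyset$, part (i) still gives a formula of the form (\ref{EQ:ITER}). However, its coefficient $\mu$ may differ from the one in \cite{SPOG}, where the bet is then treated as conditional on $AH$.
\end{remark}

\section{Maximality of single reversal}\label{SEC:MAX}
In this section we show that every anchored pattern occurs in every nontrivial model of (WE). Like Stalnaker \cite{St}, we use conditionals to define new antecedents. His argument produces one reversal. Here each refinement must produce a whole new order, and we obtain it by inclusion--exclusion.

\subsection{Two lemmas on patterns}
\begin{lemma}\label{LEM:CERT}
Let $c$ satisfy (WE). Each nonempty $S$ has a subset $\kappa(S)$ with at most two elements, one of which is $c(S)$, such that $c(T)=c(S)$ whenever $\kappa(S)\subseteq T\subseteq S$.
\end{lemma}
\begin{proof}
Put $x=c(S)$. If $x$ is chosen from every subset of $S$ containing it, take $\kappa(S)=\{x\}$. Otherwise, let $Y\subseteq S\setminus\{x\}$ be minimal with $c(S\setminus Y)\ne x$. Pick $r\in Y$ and take $\kappa(S)=\{x,r\}$. If $\kappa(S)\subseteq T\subseteq S$, then $c((S\setminus Y)\cup T)=x$ by minimality. Now (WE), with $A=S\setminus Y$, $B=T$ and $C=\{x\}$, gives $c(T)=x$.
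\end{proof}

For a pattern on $V$, a set $H\subseteq V$ and an element $y\notin H$, define
\[
\Delta_c(H,y)=\sum_{J\subseteq H}(-1)^{|H\setminus J|}\,\mathbf 1[c(\no J)=y],\qquad\text{where }\no J=V\setminus J .
\]
These are the Block--Marschak sums of choice theory \cite{BM}.

\begin{lemma}\label{LEM:MOB}
Let $j\ge1$.
\begin{itemize}
\item[(i)] If $c$ satisfies (WE), then $\sum_{|H|=j}\sum_{y\notin H}|\Delta_c(H,y)|\le\Gamma_j$, where $\Gamma_j=2^{j(j+3)/2}$.
\item[(ii)] Let $|H|=j$ and let $x_0,\ldots,x_j$ be distinct. Suppose that, for every $J\subseteq H$, $c(\no J)$ is the first of $x_0,\ldots,x_j$ outside $J$. Then $\Delta_c(H,y)$ is $1$ if $H=\{x_0,\ldots,x_{j-1}\}$ and $y=x_j$, and is $0$ otherwise.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Suppose that $\Delta_c(H,y)\ne0$, and let $H'\subsetneq H$. We claim that $\kappa(\no J)$ meets $H\setminus H'$ for some $J\subseteq H'$. If not, then for every $J\subseteq H$,
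\[
\kappa(\no{J\cap H'})\subseteq\no J\subseteq\no{J\cap H'} .
\]
So $c(\no J)$ depends only on $J\cap H'$, and the alternating sum vanishes. This proves the claim.

It follows that $H$ can be built from $\emptyset$ one element at a time, with at most $2\cdot2^i$ options when $i$ elements are present. Hence at most $2^{j(j+1)/2}$ sets $H$ contribute. Each contributes at most $2^j$.

(ii) All terms vanish unless $y=x_i$ for some $i$. In that case, as $y\notin H$, we have $c(\no J)=y$ exactly when $J\supseteq\{x_0,\ldots,x_{i-1}\}$. The alternating sum of this indicator is $1$ if $\{x_0,\ldots,x_{i-1}\}=H$, and $0$ otherwise.
\end{proof}
The point of (i) is that the bound does not depend on the size of $V$.

\subsection{Occurrence of the anchored patterns}
The \emph{trail} of $w$ in a partition $\Pi$ is the sequence of distinct cells
\[
x_0=c_w(\Pi),\qquad x_j=c_w(\Pi\setminus\{x_0,\ldots,x_{j-1}\}).
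\]
When $\Pi$ refines $\Pi'$, we write $\hat x$ for the cell of $\Pi'$ which contains the cell $x$ of $\Pi$.

\begin{lemma}\label{LEM:FRESH}
For each $n\geq 1$ there is a constant $M_n$ with the following property. In a model of (WE), let $\Pi'$ be a partition whose cells have probability at most $\varepsilon\le1/(2n+2)$. Let $F(w)\subseteq\Pi'$ depend on $w$ through finitely many events, with $P(F(w))\le\varepsilon$ for each $w$. Then there are a refinement $\Pi$ of $\Pi'$ and an event of probability at least $1-M_n\varepsilon$ on which the trail in $\Pi$ has these properties.
\begin{itemize}
\item[(a)] The cells $\hat x_0,\ldots,\hat x_n$ are distinct, and $\hat x_1,\ldots,\hat x_n\notin F(w)$.
\item[(b)] For each fixed event $T$ and $1\le i\le n$, the conditional $T\to x_i$ is almost surely true whenever
\begin{equation}\label{EQ:SANDWICH}
x_i\vee\bigvee_{l<i}(\hat x_l\setminus x_l)\;\subseteq\;T\;\subseteq\;\no{x_0\vee\cdots\vee x_{i-1}} .
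\end{equation}
\end{itemize}
\end{lemma}
\begin{proof}
Let $\hat x_0$ be the cell of $w$ in $\Pi'$. Apply Lemma~\ref{LEM:CERT} to the pattern of $w$ on $\Pi'$ and to the set $\Pi'\setminus\{\hat x_0\}$, and call the resulting subset $\kappa_w$. Put
\[
F^*(w)=F(w)\cup\{\hat x_0\}\cup\kappa_w ,
\]
so that $P(F^*(w))\le4\varepsilon$. By Lemma~\ref{LEM:REFINE}(i), choose $\Pi$ so that $F^*$ has an almost surely constant value $F^*(h)$ on each cell $h$. Notice that $\hat h\in F^*(h)$. Call $w$ \emph{$j$-good} if $\hat x_i\notin F^*(x_l)$ for all $0\le l<i\le j$.

We first show that the $j$-good points satisfy (a) and (b) with $j$ in place of $n$. Property (a) is clear. For (b), let $1\le i\le j$ and put $T'=\no{\hat x_0\vee\cdots\vee\hat x_{i-1}}$. This event contains $\kappa_w$ and avoids $\hat x_0$. So the cell of $\Pi'$ chosen from $T'$ belongs to $\kappa_w$, and it is not $\hat x_i$. Thus $T'\to x_i$ is false. If $T$ satisfies (\ref{EQ:SANDWICH}), then $x_i\subseteq TT'$ and $T\vee T'=\no{x_0\vee\cdots\vee x_{i-1}}$. By the definition of the trail, $(T\vee T')\to x_i$ is true. By (WE), so is $T\to x_i$.

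It remains to bound the probability $\beta_j$ of not being $j$-good. We have $\beta_0=0$. Fix $1\le j\le n$. Let $\mathcal H$ be the set of pairs $(H,y)$ such that $H$ consists of $j$ cells of $\Pi$ lying in distinct cells of $\Pi'$, $y\in\Pi\setminus H$, and $\hat y\in F^*(h)$ for some $h\in H$. Put
\[
\Phi(w)=\sum_{(H,y)\in\mathcal H}\Delta_{c_w}(H,y).
\]

Suppose that $w$ is $(j-1)$-good and $(H,y)\in\mathcal H$. Let $J\subseteq H$, and let $i$ be least with $x_i\notin J$. Then $c_w(\no J)=x_i$. For $i=0$ this is centering, and for $i=j$ it is the definition of the trail. For $0<i<j$ it follows from (b) with $T=\no J$, because $x_l$ is the only cell of $J$ inside $\hat x_l$ for each $l<i$. By Lemma~\ref{LEM:MOB}(ii), $\Phi(w)$ is therefore $0$ if $w$ is $j$-good and $1$ if it is not. At the points which are not $(j-1)$-good, $\Phi\ge-\Gamma_j$ by Lemma~\ref{LEM:MOB}(i). Hence
\begin{equation}\label{EQ:LOW}
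\mathbb E\,\Phi\;\ge\;\beta_j-\beta_{j-1}-\Gamma_j\beta_{j-1}.
\end{equation}

On the other hand, the Equation gives
\[
\mathbb E\,\Delta_{c_w}(H,y)=\sum_{J\subseteq H}(-1)^{|H\setminus J|}P(y|\no J).
\]
By (L1), we get the same value if $c_w$ is replaced by the choice of the first element in a random order of $\Pi$ with distribution $L_P$. By Lemma~\ref{LEM:MOB}(ii), this value is the probability that the first $j$ cells of the random order form $H$ and the next one is $y$. Given the first $j$ cells, the next one lies in $\bigvee_{h\in H}F^*(h)$ with probability at most $4j\varepsilon/(1-j\varepsilon)\le8j\varepsilon$. So $\mathbb E\,\Phi\le8j\varepsilon$, and (\ref{EQ:LOW}) gives
\[
\beta_j\le(1+\Gamma_j)\beta_{j-1}+8j\varepsilon .
\]
The lemma follows, with $M_0=0$ and $M_j=(1+\Gamma_j)M_{j-1}+8j$.
\end{proof}

\begin{theorem}\label{THM:OCCUR}
Every anchored pattern occurs in every nontrivial model in which (WE) holds.
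\end{theorem}
\begin{proof}
Let the pattern be given by the orders $<_1,\ldots,<_n$; we may assume $n\geq1$. Fix $\varepsilon\le1/(2n+2)$ with $0<nM_n\varepsilon<1$. Take a partition $\Pi_0$ whose cells have probability at most $\varepsilon/(n^2+1)$.

We construct successive refinements $\Pi_1,\ldots,\Pi_n$. Write $x^k_0,x^k_1,\ldots$ for the trail in $\Pi_k$, and $\hat x^k_l$ for the cell of $\Pi_{k-1}$ containing $x^k_l$. We obtain $\Pi_k$ from Lemma~\ref{LEM:FRESH}, with $\Pi'=\Pi_{k-1}$ and
\[
F(w)=x^0_0\vee\bigvee_{1\le k'<k}\ \bigvee_{l=1}^n\hat x^{k'}_l .
\]
With positive probability, (a) and (b) hold at all $n$ stages. There are finitely many possible trails. So we can fix a non-null event $E$ on which (a) and (b) hold at all stages and all the cells $x^k_l$ are constant. Put
\[
R_k=\bigvee_{l=0}^n(\hat x^k_l\setminus x^k_l),\qquad k=1,\ldots,n .
\]
By (a), the events $\hat x^k_l$ with $1\le k,l\le n$ are pairwise disjoint and avoid $x^0_0$. Moreover, $\hat x^k_0=x^{k-1}_0$ and $x^0_0\supseteq\cdots\supseteq x^n_0$. Therefore the events $R_k$, the cells $x^k_l$ with $1\le k,l\le n$, and the cell $x^n_0$ are pairwise disjoint.

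For $1\le i\le k$, let $\ell(k,i)$ be the position of $i$ in the order $<_k$. Define
\[
C_i=R_i\vee\bigvee_{k=i}^n x^k_{\ell(k,i)}\quad(1\le i\le n),\qquad C_0=\no{C_1\vee\cdots\vee C_n}.
\]
These events form a partition, and $E\subseteq x^n_0\subseteq C_0$ almost surely.

Let $\emptyset\ne S\subseteq\{1,\ldots,n\}$ and $k=\max S$. Let $i$ be the $<_k$-first element of $S$, and put $j=\ell(k,i)$ and $T=\bigvee_{s\in S}C_s$. The event $T$ contains $R_k$ and $x^k_j$. It avoids $x^k_0$, since $S$ has no element greater than $k$. It also avoids $x^k_1,\ldots,x^k_{j-1}$, which lie in cells $C_s$ with $s<_k i$. By (b), $T\to x^k_j$ is almost surely true on $E$, and hence so is $T\to C_i$. Thus the given pattern occurs on $\{C_0,\ldots,C_n\}$.
\end{proof}

\begin{theorem}\label{THM:MAX}
Let $\Lambda$ be any set of first-degree laws. Then $\Lambda\cup\{\mathrm{WE}\}$ is tenable if and only if every member of $\Lambda$ follows from (SR). In particular, the laws which follow from (SR) form a maximal tenable set of first-degree laws, and it is the only such set containing (WE).
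\end{theorem}
\begin{proof}
Sufficiency follows from Theorem~\ref{THM:MODEL} and Lemma~\ref{LEM:KMS}. Conversely, suppose that $\Lambda$ and (WE) hold in a nontrivial model. By Theorem~\ref{THM:OCCUR} and Remark~\ref{REM:OCCUR}, every anchored pattern satisfies $\Lambda$. By Lemma~\ref{LEM:KMS}, the members of $\Lambda$ follow from (SR).
\end{proof}

\begin{remark}
To decide whether a law in $k$ variables is tenable together with (WE), it suffices to test it on the anchored patterns with at most $2^k$ elements. Each failed test is a triviality theorem. Stalnaker's is one of them: (CSO) and (M1) imply (WE), and (CSO) fails in any anchored pattern containing a reversal.
\end{remark}

\section{Biconditional laws in two variables}\label{SEC:TWO}
In this section we no longer assume (WE). For incompatible events we write
\[
X\succ Y\quad\text{for}\quad(X\vee Y)\to X .
\]
This event has probability $P(X)/(P(X)+P(Y))$. If $P(X)>0$, then $X\succ\emptyset$ is almost surely true.

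Two variables generate at most four constituents. Up to isomorphism there are four patterns with four elements, distinguished by the three elements other than the center. The relation $\succ$ may be \emph{cyclic} on these three. Otherwise it orders them, and the choice from all three is the \emph{best}, the \emph{middle}, or the \emph{worst}. We use these four words as names for the patterns. We shall show that the middle and the cyclic pattern occur in every nontrivial model.

\subsection{The middle pattern}
\begin{theorem}\label{THM:MIDDLE}
The middle pattern occurs in every nontrivial model.
\end{theorem}
\begin{proof}
Suppose that it does not. For pairwise incompatible non-null events $X,Y,Z$, consider the event $(Z\succ X)(Z\succ Y)(X\succ Y)(X\succ Y\vee Z)$. By (M2) it almost surely lies outside $X\vee Y\vee Z$. If it were non-null, the middle pattern would occur. Hence, almost surely,
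\begin{equation}\label{EQ:NOM}
(Z\succ X)\wedge(X\succ Y\vee Z)\;\subseteq\;(Y\succ X)\vee(Y\succ Z).
\end{equation}
In Steps 1 and 2, $c$ is the pattern of a point on any partition, outside the null event where some instance of (\ref{EQ:NOM}) for unions of cells fails. We write $\Pr$ for probabilities involving auxiliary random choices. We let $c(\emptyset)$ be a symbol different from all cells.

\emph{Step 1: a set which causes a reversal often wins.} Let $A$ and $Y$ be disjoint nonempty sets of cells with $c(A\cup Y)\in A$ and $c(A\cup Y)\ne c(A)$. If $Q$ is a uniformly random subset of $A$, then
\begin{equation}\label{EQ:QUARTER}
\Pr(Y\succ Q)\ge\tfrac14 .
\end{equation}
Indeed, with probability $1/2$ the cells $c(A\cup Y)$ and $c(A)$ lie in different members of the pair $Q$, $A\setminus Q$. Call these members $X$ and $Z$, respectively. By (\ref{EQ:NOM}), $Y\succ Q$ or $Y\succ A\setminus Q$. These two events have the same probability.

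\emph{Step 2: choices survive random deletions.} Fix a nonempty set $S$ of cells. Suppose that deleting a cell $y\ne c(S)$ changes the choice. By (\ref{EQ:QUARTER}), $y$ is chosen from a uniformly random subset of $S$ with probability at least $1/8$. So there are at most eight such cells. Counting $c(S)$, at most nine single deletions change the choice.

Now let $S_0\subseteq S$ and $0<q<1$. Form $U$ by keeping $S\setminus S_0$, and by keeping each cell of $S_0$ independently with probability $q$. Then
\begin{equation}\label{EQ:THIN}
\Pr\bigl(c(U)=c(S)\bigr)\ge q^9 .
\end{equation}
To see this, delete the cells of $S_0$ at independent exponential times of rate $1$, up to time $\log(1/q)$. The bound of nine applies to every current set, so the first change of choice has hazard rate at most $9$.

\emph{Step 3: many different choices.} Put $q=1/40$. Take an integer $m\ge6q^{-9}$, and let $\varepsilon=m^{-2}$. Choose a partition $\Pi_1$ with cells of probability at most $\varepsilon$. For $k<m$, choose a refinement $\Pi_{k+1}$ of $\Pi_k$ on whose cells the pattern on $\Pi_k$ is almost surely constant. Finally, let $\Pi$ refine $\Pi_m$ and have cells of probability at most $\eta=1/(1280\,|\Pi_m|)$. From now on $c_w$ is the pattern on $\Pi$.

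Let $E_k(w)$ be the cell of $w$ in $\Pi_k$, and put $\xi_k(w)=c_w(\no{E_k(w)})$. If $l<k$, the cell of $\Pi_1$ containing $\xi_l$ has an almost surely constant value $G$ on each $E\in\Pi_k$. By (\ref{EQ:OFF}), $P(E\wedge(\no E\to G))\le2\varepsilon P(E)$. Summing over $E$, we obtain
\begin{equation}\label{EQ:DISTINCT}
P(\xi_l=\xi_k)\le2\varepsilon\qquad(l<k).
\end{equation}

\emph{Step 4: choices survive small additions.} Let $E\in\Pi_k$, and let $Y\subseteq E$ be a nonempty set of cells of $\Pi$. Let $Q$ be a uniformly random set of cells of $\Pi$ contained in $\no E$. The number $P(Q)$ has mean at least $3/8$ and variance at most $\eta/4$. By Chebyshev's inequality, $\Pr(P(Q)<1/4)\le16\eta$. By (\ref{EQ:QUARTER}) and the Equation,
\[
P\bigl(c_w(\no E\cup Y)\ne c_w(\no E)\bigr)\le P(Y\succ\no E)+4\,\mathbb E_Q\,P(Y\succ Q)\le18P(Y)+64\eta .
\]

Let $U$ contain each cell of $\Pi$ independently with probability $q$, independently of $w$. Apply the last bound with $Y=U\cap E$, sum over $E\in\Pi_k$, and average over $U$. This gives
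\[
\Pr\bigl(c_w(\no{E_k(w)}\cup U)\ne\xi_k(w)\bigr)\le18q+64\eta|\Pi_m|=\tfrac12 .
\]
Condition on $w$ and on $U\cap E_k(w)$, and use (\ref{EQ:THIN}) with $S=\no{E_k(w)}\cup U$ and $S_0=\no{E_k(w)}$. We find that $\Pr(c_w(U)=\xi_k)\ge q^9/2$ for every $k$. By (\ref{EQ:DISTINCT}) and Bonferroni's inequality,
\[
1\;\ge\;\frac{mq^9}{2}-\binom m2 2\varepsilon\;\ge\;3-1,
\]
which is a contradiction.
\end{proof}

\subsection{The cyclic pattern}
\begin{theorem}\label{THM:CYCLE}
The cyclic pattern occurs in every nontrivial model.
\end{theorem}
\begin{proof}
Suppose that it does not. By (M2), a cycle among three events almost surely cannot arise at a point belonging to one of them. Hence $\succ$ is almost surely transitive on any three pairwise incompatible non-null events.

\emph{Step 1.} Let $Y,Y',G,U$ be pairwise incompatible and non-null, except that $U$ may be empty. Almost surely,
\begin{equation}\label{EQ:ONEOF}
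(Y\succ G)\wedge(Y'\succ G)\;\subseteq\;(Y\vee U\succ G)\vee(Y'\vee U\succ G).
\end{equation}
Indeed, the choice from $Y\vee Y'\vee U$ avoids at least one of $Y$ and $Y'$, say $Y'$. Then $Y\vee U\succ Y'\succ G$, and transitivity applies.

\emph{Step 2.} Let $G,D_1,\ldots,D_{2m},R$ be pairwise incompatible and non-null, except that $R$ may be empty. Put $D_I=\bigvee_{i\in I}D_i$. We claim that, at almost every point where $D_i\succ G$ for all $i$,
\begin{equation}\label{EQ:RARE}
2^{-2m}\,\bigl|\{I\subseteq\{1,\ldots,2m\}:G\succ R\vee D_I\}\bigr|\;\le\;(m+1)2^{-m}.
\end{equation}
Call a nonempty set $I$ \emph{weak} if $G\succ D_I$. Weak sets have at least two elements. Two distinct minimal weak sets $I$ and $J$ are disjoint. Otherwise neither $I\setminus J$ nor $J\setminus I$ would be weak, and (\ref{EQ:ONEOF}) would fail for $Y=D_{I\setminus J}$, $Y'=D_{J\setminus I}$ and $U=D_{I\cap J}$.

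Remove one index from each minimal weak set. At least $m$ indices remain, so there is a set $Q$ of $m$ indices with no weak subset. Suppose that $I$ and $J$ are both counted in (\ref{EQ:RARE}) and agree outside $Q$. If neither contained the other, (\ref{EQ:ONEOF}) would fail for $Y=D_{I\setminus J}$, $Y'=D_{J\setminus I}$ and $U=R\vee D_{I\cap J}$. Thus the counted sets with a given part outside $Q$ form a chain. Such a chain has at most $m+1$ members, and (\ref{EQ:RARE}) follows.

\emph{Step 3.} Let $m$ be large, $N=2m$ and $\delta=N^{-4}$. By grouping the cells of a sufficiently fine partition, we obtain a partition $G,D_1,\ldots,D_M$ with
\[
\delta^2\le P(G)\le2\delta^2,\qquad\delta\le P(D_i)\le3\delta .
\]
Then $M-1\ge1/(4\delta)$ and $P(G\succ D_i)\le2\delta$.

Select $N$ of the events $D_i$ uniformly at random. Let $B$ be their disjunction, and let $R_0$ be the disjunction of the corresponding events $G\succ D_i$. We always have $P(R_0)\le2N\delta$. By (M2), $(G\succ D_i)\wedge D_i$ is null. So the mean of $P(R_0B)$ is at most
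\[
N(N-1)\,\frac{2\delta}{M-1}\le8N^2\delta^2 .
\]
Fix a selection with $P(R_0B)\le8N^2\delta^2$, and renumber it as $D_1,\ldots,D_N$. Put $R=R_0\no B\,\no G$, replacing it by $\emptyset$ if it is null.

For $I\subseteq\{1,\ldots,N\}$, let $A_I=G\vee R\vee D_I$. Then $P(A_I)\le6N\delta\le1/2$. By (\ref{EQ:OFF}),
\[
P\bigl(\no{A_I}\wedge(G\succ R\vee D_I)\bigr)=P(\no{A_I})\,\frac{P(G)}{P(A_I)}\;\ge\;\frac{\delta}{12N}.
\]
Almost every point outside $A_I$ lies in $R_0B$ or outside $R_0$. In the second case (\ref{EQ:RARE}) applies. Averaging over $I$, we obtain
\[
\frac1{12N^5}\;\le\;\frac8{N^6}+(m+1)2^{-m},
\]
which is false for large $m$.
\end{proof}

\subsection{The classification}
\begin{theorem}\label{THM:TWO}
For a first-degree law in at most two variables, the following are equivalent:
\begin{itemize}
\item[(i)] it is tenable;
\item[(ii)] it is satisfied by the best, the middle and the cyclic pattern;
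\item[(iii)] it follows from (WE$_0$).
\end{itemize}
All such laws hold together in the models of Theorem~\ref{THM:MODEL}.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). By Remark~\ref{REM:OCCUR} and Theorems~\ref{THM:MIDDLE} and~\ref{THM:CYCLE}, we need only show that the best pattern occurs in every nontrivial model. For small $t>0$, take a partition $C_0,\ldots,C_3$ with $t^i\le P(C_i)\le2t^i$ for $i=1,2,3$. By the Equation, with probability $1-O(t)$ the cell of least index is chosen from every set of cells.

(ii)$\Rightarrow$(iii). Suppose that the law fails in a pattern satisfying (WE$_0$). Then it fails in a quotient with at most four elements, which also satisfies (WE$_0$). This quotient is not the worst pattern. Indeed, if $Y\succ X$, $Z\succ X$ and $X$ is chosen from all three, then (WE$_0$) fails for $A=X\vee Y$ and $B=X\vee Z$. Every pattern with fewer than four elements is a quotient of the best pattern. So the law fails in one of the three patterns in (ii).

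(iii)$\Rightarrow$(i). The law (WE$_0$) is the case $C=\Omega$ of (WE), so it follows from (SR). Theorem~\ref{THM:MODEL} now gives (i) and the last assertion.
\end{proof}

\begin{corollary}
In every nontrivial model each of the two inclusions in (\ref{EQ:BIC}) fails for some events, and so does the Hamacher rule $P((A\to B)(B\to A))=P(AB|A\vee B)$.
\end{corollary}
\begin{proof}
Take the middle pattern, with $Z\succ X\succ Y$ and with $X$ chosen from all three. The inclusion from left to right fails for $A=Z\vee X$ and $B=Z\vee Y$. The other inclusion fails for $A=X\vee Y$ and $B=X\vee Z$.

The Hamacher rule would give $P((X\succ Y)(X\succ Z))=P(X|X\vee Y\vee Z)$ for all pairwise incompatible non-null $X,Y,Z$. The three probabilities of this kind would sum to $1$. A cycle would then have probability $0$, contrary to Theorem~\ref{THM:CYCLE}.
\end{proof}

\begin{remark}
These failures do not conflict with \cite{SPOG}, where (\ref{EQ:BIC}) concerns basic events; see Theorem~\ref{THM:MODEL}(iii). Nor do they affect the preservation of probability one. In any model, if $P(A\to B)=P(B\to A)=1$, then both sides of (\ref{EQ:BIC}) have probability $1$.
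\end{remark}

\section{The case of three variables}\label{SEC:THREE}
We now show that (WE) cannot be omitted from Theorem~\ref{THM:MAX}, and that Theorem~\ref{THM:TWO} does not extend to three variables. Consider this two-sided form of cautious monotonicity:
\begin{equation}\tag{WM}
(A\to BC)\wedge(B\to AC)\;\subseteq\;AB\to C .
\end{equation}

\begin{theorem}\label{THM:THREE}
The law (WM) is tenable. It does not follow from (SR), and so it is not tenable together with (WE).
\end{theorem}
\begin{proof}
Let $\Omega=[0,1]^{\mathbb N}$, with its Borel sets and the product $P$ of the Lebesgue measures $\lambda$. Write $w=(u_0,u_1,\ldots)$, and let $\tau$ be the left shift. By splitting binary digits, choose Borel maps $g_1,g_2,\ldots$ from $[0,1]$ to $\Omega$ which are independent under $\lambda$, each with distribution $P$.

For $P(A)>0$, let $k_A(w)$ be the least $k\ge0$ with $\tau^{k+1}w\notin A$. If $w\in A$, put $f_A(w)=w$. Otherwise, let $f_A(w)$ be the first of the points $g_1(u_{k_A}),g_2(u_{k_A}),\ldots$ which lies in $A$. Where this is undefined, use a fixed point of $A$. Define $A\to B=f_A^{-1}(B)$. Conditions (M1) and (M2) are clear, and so is (M3) when $P(A)=1$.

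Let $0<P(A)<1$. We use the first-return argument of ergodic theory. Given a Borel set $F\subseteq[0,1]$, put $Z=\{u_0\in F,\ \tau w\notin A\}$. Put $a_{-1}=P(Z)=\lambda(F)P(\no A)$ and, for $k\geq0$,
\[
a_k=P(w,\tau w,\ldots,\tau^kw\in A\text{ and }\tau^kw\in Z).
\]
By shift invariance, $P(w\notin A,\ k_A=k,\ u_k\in F)=a_{k-1}-a_k$. By ergodicity, $a_k$ tends to $0$. Summing over $k$ shows that, given $\no A$, the index $k_A$ is almost surely finite and $u_{k_A}$ is uniform. Hence, given $\no A$, the point $f_A(w)$ has distribution $P(\cdot|A)$. This proves (M3).

Now let $P(AB)>0$, and suppose that the left side of (WM) is true at $w$. If $w\in A\vee B$, then $w\in ABC$, and the right side is true. Otherwise, almost surely $k_{AB}=\min\{k_A,k_B\}$, say $k_{AB}=k_A$. The first point $g_i(u_{k_A})$ in $A$ belongs to $BC$. It is therefore also the first one in $AB$, and $AB\to C$ is true. So (WM) is tenable.

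Finally, take an anchored pattern on $\{0,\ldots,4\}$ in which $<_2$ begins with $2$, while $<_3$ and $<_4$ begin with $1$. There (WM) fails for $A=\{1,2,3\}$, $B=\{1,2,4\}$ and $C=\{1\}$. The remaining assertions follow from Lemma~\ref{LEM:KMS} and Theorem~\ref{THM:MAX}.
\end{proof}

\section{Conclusions}\label{SEC:CONC}
We have asked which laws of conjoined conditionals can be kept when the Equation and the principles of CE hold at every depth of iteration. Among first-degree laws in two variables, exactly the consequences of weak biconditional elimination can be kept. Once that law is adopted with a side consequent, the answer is complete for any number of variables: the first-degree laws which can be added are those following from single reversal. This maximal logic places no restriction on coherent assessments of finitely many basic events. Its model agrees with the conjunction of \cite{SPOG} and, for antecedents of positive probability, with the iterated conditional.

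We have not classified the tenable laws in three or more variables in the absence of (WE), nor the schemes which themselves contain nested conditionals. A natural next question is whether the first-degree laws of the model in Theorem~\ref{THM:THREE} form a second maximal tenable set.

\appendix
\section{Some technical aspects of anchored patterns}\label{APP}
\begin{proof}[Proof of Lemma~\ref{LEM:KMS}]
Let $c$ be anchored. Rank its elements as $0,n,n-1,\ldots,1$, from highest to lowest, and call the highest element of $S$ its \emph{anchor}. If $A\subseteq S$ contains both $c(S)$ and the anchor of $S$, then $c(A)=c(S)$. The anchor of $A\cup B$ lies in $A$ or in $B$, and this gives (WE). If $\Rev(A,BD,C)$ is true, the anchor of $A\vee BD$ lies in $B\setminus A$. So the anchor of $B$ is strictly higher than that of $A$. By symmetry we obtain (SR).

Conversely, let $c$ satisfy (SR). Say that $y\in T$ \emph{reverses} $T$ if $c(T)\ne y$ and $c(T\setminus\{y\})\ne c(T)$. Take $A=T\setminus\{y\}$, $B=T'\setminus\{y'\}$, $D=\{y,y'\}$, $C=\{c(T)\}$ and $C'=\{c(T')\}$ in (SR). We obtain:
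\begin{equation}\label{EQ:SINGLE}
\text{if $y\ne y'$ both lie in $T\cap T'$ and $y$ reverses $T$, then $y'$ does not reverse $T'$.}
\end{equation}
Say that $u\in S$ \emph{governs} $S$ if no set $T$ with $u\in T\subseteq S$ is reversed by an element other than $u$. In that case, order $S$ by listing $c(S)$, then the choice from what remains, and so on. Deleting elements one at a time shows that $c(T)$ is the first element of $T$ in this order, whenever $u\in T\subseteq S$.

The center governs the whole set. It therefore suffices to show that every nonempty $S$ has a governing element. We can then remove governing elements successively and number them $0,n,n-1,\ldots,1$.

We argue by induction on $|S|$. Put $x=c(S)$. If $x$ is chosen from every subset of $S$ containing it, then $x$ governs $S$. Otherwise, let $U\subseteq S$ be maximal with $x\in U$ and $c(U)\ne x$. Each $u\in S\setminus U$ reverses $U\cup\{u\}$. There is only one such maximal set. Indeed, given another one $U'$, elements $u\in U'\setminus U$ and $u'\in U\setminus U'$ would contradict (\ref{EQ:SINGLE}). Hence $x$ is chosen from every subset of $S$ which contains $x$ and is not contained in $U$.

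By induction, remove governing elements successively from $S\setminus\{x\}$. Let $u$ be the first removed element which lies outside $U$. We show that $u$ governs $S$. Suppose that $y\ne u$ reverses $T$, where $u\in T\subseteq S$. Since $u$ reverses $U\cup\{u\}$, property (\ref{EQ:SINGLE}) gives $y\notin U$. Also $x\notin T$, since otherwise $x$ would be chosen from both $T$ and $T\setminus\{y\}$. The first removed element of $T$ governs a set containing $T$, so it must be $y$. Thus $y$ was removed before $u$, contrary to the definition of $u$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bacon} A.~Bacon. Stalnaker's thesis in context. \emph{Review of Symbolic Logic}, 8(1):131--163, 2015.
\bibitem{BM} H.~D. Block and J.~Marschak. Random orderings and stochastic theories of responses. In I.~Olkin et al., editors, \emph{Contributions to Probability and Statistics}, pages 97--132. Stanford University Press, 1960.
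\bibitem{CS} G.~Coletti and R.~Scozzafava. \emph{Probabilistic Logic in a Coherent Setting}. Kluwer, 2002.
\bibitem{DM} C.~Dorr and M.~Mandelkern. Sequence and consequence. arXiv:2411.16994.
\bibitem{FGGS} T.~Flaminio, A.~Gilio, L.~Godo, and G.~Sanfilippo. Compound conditionals as random quantities and Boolean algebras. In \emph{Proceedings of KR 2022}. arXiv:2204.14131.
\bibitem{FGH} T.~Flaminio, L.~Godo, and H.~Hosni. Boolean algebras of conditionals, probability and logic. \emph{Artificial Intelligence}, 286:103347, 2020.
\bibitem{GS14} A.~Gilio and G.~Sanfilippo. Conditional random quantities and compounds of conditionals. \emph{Studia Logica}, 102(4):683--709, 2014.
\bibitem{GS21} A.~Gilio and G.~Sanfilippo. Iterated conditionals and characterization of p-entailment. arXiv:2109.04776, 2021.
\bibitem{HH} A.~H\'ajek and N.~Hall. The hypothesis of the conditional construal of conditional probability. In E.~Eells and B.~Skyrms, editors, \emph{Probability and Conditionals}, pages 75--111. Cambridge University Press, 1994.
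\bibitem{Kauf} S.~Kaufmann. Conditionals right and left: Probabilities for the whole family. \emph{Journal of Philosophical Logic}, 38:1--53, 2009.
\bibitem{KMS} \"O.~K\i br\i s, Y.~Masatlioglu, and E.~Suleymanov. A theory of reference point formation. \emph{Economic Theory}, 75(1):137--166, 2023.
\bibitem{Krauss} P.~H. Krauss. Representation of conditional probability measures on Boolean algebras. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 19:229--241, 1968.
\bibitem{Lewis} D.~Lewis. Probabilities of conditionals and conditional probabilities. \emph{Philosophical Review}, 85:297--315, 1976.
\bibitem{McGee} V.~McGee. Conditional probabilities and compounds of conditionals. \emph{Philosophical Review}, 98:485--541, 1989.
\bibitem{SPOG} G.~Sanfilippo, N.~Pfeifer, D.~E. Over, and A.~Gilio. Probabilistic inferences from conjoined to iterated conditionals. \emph{International Journal of Approximate Reasoning}, 93:103--118, 2018. arXiv:1701.07785.
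\bibitem{St} R.~Stalnaker. Letter to van Fraassen. In W.~Harper and C.~Hooker, editors, \emph{Foundations of Probability Theory, Statistical Inference, and Statistical Theories of Science}, volume~I, pages 302--306. Reidel, 1976.
\bibitem{vF} B.~C. van Fraassen. Probabilities of conditionals. In W.~Harper and C.~Hooker, editors, \emph{Foundations of Probability Theory, Statistical Inference, and Statistical Theories of Science}, volume~I, pages 261--308. Reidel, 1976.
\end{thebibliography}

\end{document}
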